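# THE WORST CASE OF CONSTANT-STEP NATURAL POLICY GRADIENT ON A GIVEN TRANSITION GRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a Markov decision process with horizon $H$, $k$ actions and rewards in $[0,1]$, exact natural policy gradient (NPG) with constant step size $\eta$ has optimality gap at most $(H\lambda+H^2)/T$ after $T$ iterations, where $\lambda=(\log k)/\eta$. A recent two-state construction forces a gap of $(H-1)/(4T)$ at every step size. In it, one decision stays open for the whole episode and all the others close after one step. We ask what the worst case is when the transition graph $G$ is prescribed. Let $\ell(v)$ be the number of steps until all routes leaving a vertex $v$ meet, and let $\Lambda(G)$ be the largest sum of $\ell(v)-1$ along a path. We prove that the gap is always at most $(H\lambda+\Lambda(G))/T$. Capped at $H$, this bound is tight up to an absolute constant *on every graph and at every step size*, provided $T\ge H$ and $k\ge 64H$. With three actions and large steps it is tight on every graph up to a logarithm. On series–parallel graphs we determine the order of the worst case for all $k\ge2$, $\eta$ and $T$, and show that the coefficient of $\Lambda(G)$ is sharp. The general lower bound combines a routing lemma for post-dominators, a choice of random signs, and a reward perturbation that turns early errors into a late gap.

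## 1. Introduction

**1.1. The objects.** A *transition graph* $G$ has finite layers $\mathcal S_1=\{s_0\},\mathcal S_2,\dots,\mathcal S_{H+1}=\{\partial\}$, with edges from each layer to the next. A *route* is a directed walk ending at $\partial$, and a *path* is a route from $s_0$. We assume that every vertex lies on a path.

A *process on $G$* offers $k\ge2$ actions at each vertex $v\ne\partial$. Each action has a reward in $[0,1]$ and a transition law supported on the successors of $v$. Every finite-horizon process with a start state is a process on the graph of its reachable layer–state pairs.

Write $V^\pi,Q^\pi$ for the value functions of a policy and $V^\star$ for the optimal value. Exact NPG starts from the uniform policy $\pi_0$ and sets
$$\pi_{t+1}(a\mid v)=\frac{\pi_t(a\mid v)\,e^{\eta Q^{\pi_t}(v,a)}}{Z_t(v)},$$
where $\eta>0$ and $Z_t(v)$ normalizes. For $T\ge1$ put
$$g_T=V^\star(s_0)-V^{\pi_T}(s_0),\qquad \lambda=\frac{\log k}{\eta},\qquad \mathcal G_k(G,\eta,T)=\sup g_T,$$
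with the supremum over all processes on $G$. A process need not use every edge. Since $g_T$ is continuous in the transition laws, requiring every edge to have positive probability would give the same supremum.

**1.2. The source, and the question it suggests.** Barua and Khodadadian [1] proved $g_T\le(H\lambda+H^2)/T$. The source of this paper, [2], showed that a term free of $\eta$ is needed. It places $H-1$ bandits behind a single choice, the *amplifier*, and tunes one reward so that $g_T\ge(H-1)/(4T)$. It leaves a factor $H$ between the two bounds, and wonders what composing amplifiers in series, in parallel or with overlapping branches can achieve.

The graph in [2] is very special: two lanes that part at the first step and never communicate. This suggests fixing the graph and asking for *its* worst case. Could other rewards have done better on those two lanes? In general, which feature of the dynamics does the $\eta$-free term measure?

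**1.3. Results.** For $v\neq\partial$, let $p(v)$ be the first vertex after $v$ that lies on every route from $v$. This is the *immediate post-dominator* of $v$. Let $\ell(v)$ be the number of steps from $v$ to $p(v)$. Thus $\ell(v)\geq2$ exactly when $v$ is *branching*, that is, has several successors.

On a path $P=(v_1,\dots,v_{H+1})$, the number of earlier decisions still open at layer $h$ is
$$d_P(h)=\#\{i<h:\ i+\ell(v_i)>h\}.$$
Define
$$\Lambda(P)=\sum_{i=1}^H(\ell(v_i)-1)=\sum_{h=1}^H d_P(h),\qquad \Lambda(G)=\max_P\Lambda(P),\qquad d(G)=\max_{P,h}d_P(h).$$
Note that $d(G)+1\le H$. Below, $c>0$ is an absolute constant.

**Theorem 1.1** (Theorem A: every graph). *For all $G,k,\eta,T$,*
$$\mathcal G_k(G,\eta,T)\le\min\Big\{H,\ \frac{H\lambda+\Lambda(G)}T\Big\}.$$
*If $T\ge H$ and $k\ge64(d(G)+1)$, then for every $\eta>0$,*
$$\mathcal G_k(G,\eta,T)\ge c\,\min\Big\{H,\ \frac{H\lambda+\Lambda(G)}T\Big\}.$$

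A graph is *series–parallel* if it is built from single edges by two operations: joining graphs end to end, and identifying the sources and the sinks of two graphs of equal length at least two. For these graphs no restriction on $k$ or $T$ is needed. Put
$$\Phi=\max_P\sum_{h=1}^H\min\Big\{1,\ \frac{\lambda+d_P(h)}T\Big\}.$$

**Theorem 1.2** (Theorem B: series and parallel composition). *Every graph satisfies $\mathcal G_k(G,\eta,T)\le2\Phi$. If $G$ is series–parallel, then*
$$c\,\Phi\le\mathcal G_k(G,\eta,T)\le2\Phi\qquad\text{for all }k\ge2,\ \eta>0,\ T\ge1.$$
*Moreover, for each fixed series–parallel $G$, we have $T\,\mathcal G_k(G,\eta,T)\to\Lambda(G)$ as $k,T\to\infty$ and $\lambda\to0$.*

**Theorem 1.3** (Theorem C: three actions). *Let $\Lambda(G)>0$, $k\ge3$, $T\ge H$ and $\eta\ge200\log(kH)$. Then*
$$\mathcal G_k(G,\eta,T)\ge\frac{c\,\Lambda(G)}{T\log\big(H^2/\Lambda(G)\big)}.$$

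**Corollary 1.4.** *Let $H,S\ge2$. Over series–parallel graphs with at most $S$ vertices per layer, the worst-case gap has order $H\min\{1,(\lambda+\min\{S,H\})/T\}$.*

All the lower bounds use deterministic transitions. The graph of [2] has $\Lambda=H-1$, so the $\eta$-free bound of [2] is within a factor $4$ of the best possible on that graph. By Corollary 1.4, no series–parallel process with boundedly many states improves its order. The special case $S\ge H$ gives the order of the upper bound of [1].

**1.4. Why the length of a detour is not the answer.** The number $\Lambda(G)$ is found by computing post-dominators and then a longest path. Here are some values.

| graph | $\Lambda(G)$ |
|---|---|
| a single path | $0$ |
| the two lanes of [2] | $H-1$ |
| $G_0$ an edge; $G_{j+1}$ a path in parallel with the series (edge, $G_j$, $G_j$) | $\Theta(H\log H)$ |
| fully connected layers, narrowing to one vertex exactly every $L$ steps, $L\mid H$ | $H(L-1)/2$ |
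| a path with a detour from $v_i$ to $v_{i+2}$ for every $i<H$ | $H(H-1)/2$ |

The last graph has two vertices per layer, and every departure from the path lasts one layer. It is nevertheless as hard as any graph, up to a constant, and with large steps three actions suffice to show this. The even detours and the odd detours form two routes that never meet. A general lower bound must find such routes at all scales at once and make their values differ. This is done in Section 6.

**1.5. What is not claimed.** The constant $c$ is not optimized. As in [2], the hard process depends on $\eta$ and $T$. We prescribe the graph and not the transition law of each action. On graphs that are not series–parallel, we give no matching lower bound for $T<H$, or for few actions together with small steps.

**1.6. Related work.** Besides [2], the closest lower bound is Theorem 1 of [3], which gives $\frac1{128}\min\{H,H\lambda/T\}$ on a specially built family. It accounts for the first term of Theorem 1.1 and vanishes as $\eta\to\infty$. Johnson, Pike-Burke and Rebeschini [4] and Arda and Eryilmaz [5] prove lower bounds for the geometric rate of policy mirror descent on particular chains. We know of no earlier bound for NPG that is tight graph by graph.

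Lemma 2.1 adapts the analysis of Agarwal, Kakade, Lee and Mahajan [6] and its finite-horizon form in [1], stopping the telescoping sums at a post-dominator. Lemma 4.2 extends the tuned reward of [2] from one vertex to all vertices. Post-dominators come from compiler theory [7]. Lemma 6.2 is related in spirit to divergent spanning trees [8]. Everything we use is proved below.

## 2. Preliminaries

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. In subgraphs we discard unreachable vertices. Passing to a subgraph increases none of $\mathcal G_k$, $\ell$ and $d$.

**Nesting.** On a path $P$, put $\ell_i=\ell(v_i)$, $p_i=i+\ell_i$ and $I_i=\{i,\dots,p_i-1\}$. If $j\in I_i$, then every route from $v_j$ extends backwards to a route from $v_i$, so it contains $v_{p_i}$. Hence $I_j\subseteq I_i$.

The intervals therefore form a forest under inclusion. The depth of $I_i$ is $d_P(i)$, and its children partition $I_i\setminus\{i\}$. The roots partition $\{1,\dots,H\}$ and begin at the *cut vertices*, those lying on every path. Call all other vertices *inner*, and let $N$ be the number of layers that contain inner vertices. Counting how often each layer is covered gives
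$$\sum_{v\in P\text{ inner}}\ell(v)=\Lambda(P),\qquad \sum_{j\in I_i}\ell_j\le(d(G)+1)\,\ell_i.\tag{1}$$

**Debts.** Abbreviate $V_t=V^{\pi_t}$ and $A_t(v,a)=Q^{\pi_t}(v,a)-V_t(v)$. Let $U_t(v)=V_t(v)-V_t(p(v))$, the expected reward collected between $v$ and $p(v)$. Define
$$\kappa_t(v)=\eta^{-1}\log Z_t(v)-V_t(v),\qquad K(v)=\sum_{t<T}\kappa_t(v).$$
We call $K(v)$ the *debt* of $v$. Write $K(P)$ for the total debt of a path, and $K(\pi)$ for the expected total debt of a trajectory of $\pi$ from $s_0$.

**Lemma 2.1.** *The following hold for arbitrary real rewards.*

1. $0\le\kappa_t(v)\le\max_aA_t(v,a)$, *and* $\kappa_t(v)\ge A_t(v,a)+\eta^{-1}\log\pi_t(a\mid v)$ *for each $a$.*
2. $\kappa_t(v)\le U_{t+1}(v)-U_t(v)$.
3. $\sum_{t<T}A_t(v,a)\le K(v)+\lambda$.
4. *For every policy $\pi$,*
$$T\big(V^\pi(s_0)-V_T(s_0)\big)\le H\lambda+K(\pi)-K(\pi_T).\tag{2}$$

*Proof.* Part 1 follows from $e^{\eta\kappa_t(v)}=\sum_a\pi_t(a\mid v)e^{\eta A_t(v,a)}$ and Jensen's inequality.

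The update can be written
$$A_t(v,a)=\kappa_t(v)+\eta^{-1}\log\frac{\pi_{t+1}(a\mid v)}{\pi_t(a\mid v)}.\tag{3}$$
Relative entropy is nonnegative, so the $\pi_{t+1}$-average of $A_t(u,\cdot)$ is at least $\kappa_t(u)\ge0$ at every vertex $u$. Along a trajectory of $\pi_{t+1}$ from $v$ to $p(v)$, the expected sum of $A_t$ telescopes to $U_{t+1}(v)-U_t(v)$. This proves part 2.

Summing (3) over $t$ gives
$$\sum_{t<T}A_t(v,a)=K(v)+\eta^{-1}\log\big(k\pi_T(a\mid v)\big),$$
which implies part 3. Summing this identity along a trajectory of $\pi$ gives
$$TV^\pi(s_0)-\sum_{t<T}V_t(s_0)=K(\pi)+\eta^{-1}\,\mathbb E_\pi\sum_{h\le H}\log\big(k\pi_T(a_h\mid v_h)\big).$$
The last term is at most $H\lambda$ for every $\pi$, and is nonnegative for $\pi=\pi_T$. Subtracting the two instances proves (2). □

In particular $U_t(v)$ and $V_t(v)$ are nondecreasing in $t$. For rewards in $[0,1]$ we also have $0\le K(v)\le\ell(v)$.

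## 3. The two upper bounds

*Proof of the upper bound in Theorem 1.1.* Apply (2) to an optimal policy. The debts of cut vertices cancel, and each inner debt lies in $[0,\ell(v)]$. By (1), $Tg_T\le H\lambda+\Lambda(G)$. The bound $g_T\le H$ is trivial. □

*Proof that $g_T\le2\Phi$.* If $\lambda>T$ then $\Phi=H$, so assume $\lambda\le T$. Let $P$ be the random path of an optimal policy, with rewards $r_i$. Call layer $i$ *shallow* if $d_P(i)<T$, and *deep* otherwise. This status is determined before layer $i$ is reached. With $W=\sum_{t<T}V_t$, Lemma 2.1(3) therefore gives
$$\mathbb E\sum_{i\text{ shallow}}\big(Tr_i+W(v_{i+1})-W(v_i)\big)\le\mathbb E\sum_{i\text{ shallow}}\big(K(v_i)+\lambda\big).$$

The deep layers form a disjoint union of intervals $I_j$. Over each of these the increments of $W$ sum to $W(p(v_j))-W(v_j)\le0$. So the shallow increments sum to at least $-W(s_0)$.

By Lemma 2.1(2), the cut vertices have total debt at most $V_T(s_0)-V_0(s_0)$. By monotonicity, $W(s_0)+V_T(s_0)-V_0(s_0)\le TV_T(s_0)$. The shallow inner vertices have total debt at most $\sum_h\min\{d_P(h),T\}$. Bounding the rewards of deep layers by $1$, we obtain
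$$Tg_T\le\mathbb E\Big[\sum_{h\text{ deep}}2T+\sum_{h\text{ shallow}}\big(d_P(h)+\lambda\big)\Big].$$
Each summand is at most $2\min\{T,d_P(h)+\lambda\}$. □

## 4. The frozen processes

From now on write $X=T\,\mathcal G_k(G,\eta,T)$. The first lemma is a version, on a single path, of the lower bound of [3].

**Lemma 4.1.** $X\ge\frac13H\min\{T,\lambda\}$.

*Proof.* Let all actions follow one path. At each vertex let one action pay $\Delta=\min\{1,\lambda/T\}$ and the others pay $0$. At time $T$ the paying action has probability $e^{\eta T\Delta}/(e^{\eta T\Delta}+k-1)\le k/(2k-1)\le2/3$. □

This proves the lower bounds of Theorems 1.1 and 1.2 when $\lambda\ge T$. We assume henceforth that $\lambda<T$, so that
$$H\lambda\le3X.\tag{4}$$

Inequality (2) says that $\pi_T$ nearly maximizes $T\times\text{reward}-\text{debt}$. We therefore pay each vertex a fixed fraction of its own debt, divided by $T$. Paths with a large debt become the best ones, while NPG continues to avoid them.

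**Lemma 4.2** (freezing). *Let $M^0$ be a deterministic process on $G$ with rewards in $[0,\beta]$, and let $A^0$ be the advantage function of its uniform policy. Call a path* clean *if it can be followed by actions of reward $\beta$. Let $0<\theta<1$, and suppose that*
$$\varepsilon:=\theta(d(G)+1)/T\le1-\beta.$$
*One can add a bonus $b(v)$ to all rewards at each vertex $v$ so that, in the resulting process, $b(v)=\theta K(v)/T$ and*
$$\max_aA^0(v,a)-\varepsilon\ell(v)-\lambda\le K(v)\le\ell(v).\tag{5}$$
*For any two clean paths $P$ and $\omega$, this process satisfies*
$$Tg_T\ge\theta\big(K(P)-K(\omega)\big)-\frac{\theta}{1-\theta}H\lambda.\tag{6}$$

*Proof.* Adding a constant to all rewards at $v$ changes neither $K(v)$ nor anything in later layers. So $b(v)=\theta K(v)/T$ defines the bonuses by backward induction.

Suppose $K\le\ell$ in the layers after $v$. By (1), the bonuses collected strictly between $v$ and $p(v)$ total between $0$ and $\varepsilon\ell(v)$. Hence $U_t(v)-b(v)\in[0,\ell(v)]$, and Lemma 2.1(2) gives $K(v)\le\ell(v)$. The same estimate shows that the bonuses change each initial advantage at $v$ by at most $\varepsilon\ell(v)$. Lemma 2.1(1) at $t=0$ now gives the left side of (5).

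We have $TV_T(s_0)\le TH\beta+\theta K(\pi_T)$. A policy that follows $\omega$ with actions of base reward $\beta$ has value exactly $H\beta+\theta K(\omega)/T$. Applying (2) to that policy yields
$$\theta\big(K(\omega)-K(\pi_T)\big)\le H\lambda+K(\omega)-K(\pi_T),$$
so $K(\pi_T)\le K(\omega)+H\lambda/(1-\theta)$. Comparison with $P$ gives $Tg_T\ge\theta(K(P)-K(\pi_T))$, and (6) follows. □

The new rewards lie in $[0,1]$ whenever $\beta+\theta H/T\le1$. A vertex whose actions are all identical has no debt and no bonus.

**Definition 4.3.** Let $k\ge3$, and suppose every vertex has at most two successors, one of them marked as its *default*. For a function $\rho$ with values in $[0,\beta]$, the *default process* has these actions at $v$.

| action | successor | reward |
|---|---|---|
| $1$ | the default | $\beta$ |
| $2$ | the other successor if there is one, else the default | $\beta$ |
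| $3,\dots,k$ | the default | $\rho(v)$ |

Every path is clean. Let $\bar A$ be the advantage function of the policy that always plays action $3$.

**Lemma 4.4.** *In a default process, $|A^0(v,a)-\bar A(v,a)|\le4\beta(d(G)+1)\ell(v)/k$.*

*Proof.* Compare the rewards that the two policies collect before $p(v)$, starting either from $v$ or from the pair $(v,a)$. By telescoping, the difference is the expected sum of $\bar A(u,a_u)$ over the steps taken by the uniform policy. Each term has size at most $\beta\ell(u)$. It vanishes unless $a_u\in\{1,2\}$, which has conditional probability $2/k$. By (1), each of the two differences is at most $2\beta(d(G)+1)\ell(v)/k$. □

## 5. Series and parallel composition

**Lemma 5.1.** *Let $P$ be a path in a series–parallel graph. Each branching $v_i$ has a detour to $p(v_i)$, and the detours can be chosen with interiors disjoint from $P$ and from one another.*

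*Proof.* Use induction on the construction. Series composition preserves the statement. If $G_1$ and $G_2$ are in parallel and $P\subseteq G_1$, give the source a detour through $G_2$. The other vertices of $P$ keep their post-dominators and their detours in $G_1$. □

*Proof of the lower bound in Theorem 1.2, in three steps.* Let $P$ attain $\Phi$, and let $m\in\{1,T\}$. Let $G'$ consist of $P$ and the detours at vertices of depth less than $m$. In $G'$, layer $h$ of $P$ has depth $\min\{d_P(h),m\}$, and $d(G')\le m$. Put $\Lambda_m=\sum_h\min\{d_P(h),m\}$. In the three steps, depths and lengths refer to $G'$.

*Step 1 (the base process).* Take $\beta=1/2$. Split the actions into two groups, each containing at least a third of them. At $v_i$ the first group follows $P$ and pays $1/2$. The second group takes the detour, or follows $P$ if there is none. The second group, and all actions inside the detour, pay $1/2$ if $v_i$ has even depth and $0$ if it has odd depth.

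From a vertex $v$ of odd depth, the uniform policy collects at most $\ell(v)/3$ before $p(v)$. If $v_i$ has even depth, its children have odd depth and cover $\ell_i-1$ layers. So at $v_i$ the second group beats the first by at least $(\ell_i-1)/6$, and
$$\max_aA^0(v_i,a)\ge(\ell_i-1)/18.$$

Let $n_j$ be the number of layers of depth at least $j$. Then $N=n_1\ge n_2\ge\cdots$ and $\sum_{j\ge1}n_j=\Lambda_m$. The sum of $\ell_i-1$ over vertices of depth $j$ is $n_{j+1}$. Hence
$$\sum_{v\in P\text{ inner}}\max_aA^0(v,a)\ge\frac{n_3+n_5+\cdots}{18}\ge\frac{\Lambda_m}{36}-\frac N{18}.$$
When $m=1$, each inner vertex of $P$ is a bandit with rewards $1/2$ and $0$, so the same sum is also at least $N/6$.

*Step 2 (freezing and spreading).* Apply Lemma 4.2 with $\theta=1/144$, so that $\varepsilon\le1/72$. The bonuses vanish off $P$. On $P$ they may be too large when $T<H$, so we spread them out.

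Let $E_i$ be the set of vertices reachable from $v_i$ in the layers $I_i$. By nesting and Lemma 5.1, no edge enters $E_i$ except at $v_i$. Replace $b(v_i)$ by a payment of $b(v_i)/\ell_i\le\theta/T$ at every vertex of $E_i$. At each vertex this shifts all action-values of all policies by one constant, so the iterates and the gap are unchanged. Each vertex lies in at most $m+1$ of the sets $E_i$, so all rewards now lie in $[0,1]$.

*Step 3 (evaluation).* Let $\omega$ take the detour at every branching cut vertex. It is clean, and its inner vertices have no debt. So $K(P)-K(\omega)$ is the total inner debt of $P$. By (1), (5) and Step 1, this debt is at least
$$N/7-H\lambda\quad(m=1),\qquad\Lambda_T/72-N/18-H\lambda\quad(m=T).$$
With (4) and (6), the first bound gives $N\lesssim X$, and then the second gives $\Lambda_T\lesssim X$. Finally $T\Phi\le H\lambda+\Lambda_T\lesssim X$. □

*Proof of the limit in Theorem 1.2.* Let $P$ attain $\Lambda(G)$, and keep all the detours of Lemma 5.1. Take $\beta=1-H/T$ and $\theta=1-\sqrt\lambda$. Use the default process whose defaults on $P$ follow $P$, with $\rho=0$ on $P$ and $\rho=\beta$ elsewhere. Then $\bar A(v_i,2)=\beta\ell_i$. With $\omega$ as in Step 3, Lemmas 4.2 and 4.4 give
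$$X\ge\theta\Big(1-\frac{2H}T-\frac{4H}k\Big)\Lambda(G)-H\lambda-H\sqrt\lambda .$$
The right side tends to $\Lambda(G)$, and so does the upper bound $H\lambda+\Lambda(G)$. □

*Proof of Corollary 1.4.* By Lemma 5.1, $d_P(h)\le\min\{S,H\}-1$. Conversely, let $m=\min\{S-1,\lfloor H/2\rfloor\}$, and give each of the first $m$ vertices of a path its own detour to $\partial$. This graph is series–parallel, has at most $S$ vertices per layer, and has depth $m$ on at least $H/2$ layers. Apply Theorem 1.2. □

## 6. Overlapping branches

Let $G$ be arbitrary, and fix a path $P$ attaining $\Lambda=\Lambda(G)$.

**Lemma 6.1** (skeleton). *There is a subgraph $G_P\supseteq P$ in which vertices of $P$ have at most two successors, other vertices have one, and every $p(v_i)$ is the same as in $G$.*

*Proof.* Let $f(u)$ be the largest $j$ such that some route from $u$ first meets $P$ at $v_j$. At each vertex off $P$, keep one edge to a successor maximizing $f$. At each branching $v_i$, keep the edge of $P$ and one edge to a successor off $P$ that maximizes $f$. The latter edge begins the *detour* of $v_i$.

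Suppose a route of $G$ from $v_i$ avoids $v_j$, where $j>i$. Let $v_m$ be its last vertex on $P$ before layer $j$. The detour of $v_m$ then returns to $P$ after layer $j$, so a route of $G_P$ from $v_i$ also avoids $v_j$. The converse is immediate. □

We work in $G_P$ for the rest of this section. Once defaults are chosen, the *walk* from a vertex is the route that follows them.

**Lemma 6.2** (routing). *The defaults can be chosen with the following property. For every branching $v_i$, one of the walks from its two successors enters $p(v_i)$ along $P$, and the other enters it from outside $P$.*

*Proof.* Fix an index $w$ that occurs among the $p_i$, and let $i_1<\dots<i_m$ be the indices with $p_i=w$. By nesting, $i_m=w-1$. The vertex $v_{i_m}$ is not branching, and the other $v_{i_a}$ are.

For $i_1\le j<w$, iterating $j\mapsto p_j$ reaches $w$. Let $\phi(j)$ be the last index before $w$ in this sequence. It is one of the $i_a$, and every route from $v_j$ contains $v_{\phi(j)}$. For $a<m$ we note two facts.

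(i) $\phi(i_a+1)=i_{a+1}$. Otherwise some $v_{i_b}$ with $b>a+1$ lies on every route from $v_{i_a+1}$. It then lies on every route from $v_{i_{a+1}}$, contradicting $p_{i_{a+1}}=w$.

(ii) The detour of $v_{i_a}$ returns either at $v_w$, or at some $v_j$ with $\phi(j)>i_{a+1}$. Otherwise, by (i), $v_{i_{a+1}}$ would lie on every route from $v_{i_a}$.

Thus the side from which the walk from $v_{i_a}$ enters $v_w$ depends only on the defaults at $v_{i_a},\dots,v_{i_{m-1}}$.

For $a=m-1$, fact (ii) forces the detour to return at $v_w$, so the required property holds. Suppose it holds at $v_{i_{a+1}}$. By choosing the default there, we can make the walk from $v_{i_{a+1}}$ enter $v_w$ from either side. By (ii), the side reached through the detour of $v_{i_a}$ is already fixed. We choose the opposite side, and by (i) the property holds at $v_{i_a}$.

The default at $v_{i_1}$ is arbitrary. Different values of $w$ involve disjoint sets of choices, so the construction can be carried out for all of them together. □

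For a branching $v_i$, let $(x_h)$ be the walk from its default successor and $(y_h)$ the walk from the other one, both indexed by layer. Walks that meet stay together, so $x_h\ne y_h$ for $i<h<p_i$.

Using these pairs of walks at the branching cut vertices gives two paths $\omega_1,\omega_2$ that share only the cut vertices. Their union is series–parallel and has depth $1$ on $N$ layers. Theorem 1.2 therefore gives, for every graph and every $k\ge2$,
$$N\lesssim X.\tag{7}$$

Next we need one reward function that separates the two walks for many $i$ at once. For a function $\chi$ on the vertices, put
$$D_i=\sum_{i<h<p_i}\big(\chi(y_h)-\chi(x_h)\big),$$
with $D_i=0$ if $v_i$ is not branching. Write $D_i^+=\max\{D_i,0\}$.

**Lemma 6.3** (signs). *There is a function $\chi$ with values in $\{-1,0,1\}$, vanishing on $P$, such that*
$$\sum_{v_i\text{ inner}}(1+D_i^+)\ge\Lambda/2.$$

*Proof.* For a vertex $u\notin P$ in layer $h$, let $w(u)$ be the least $j>h$ such that $v_j$ lies on every route from $u$ and on every route from $v_h$. Put $\sigma(u)=1$ if the walk from $u$ enters $v_{w(u)}$ along $P$, and $\sigma(u)=-1$ otherwise. Take independent uniform signs $\xi_j$, and set
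$$\chi(u)=\sigma(u)\,\xi_{w(u)}.$$

Fix a branching $v_i$, write $w=p_i$, and let $i<h<w$. At least one of $x_h,y_h$ is off $P$, and each such vertex $z$ has $w(z)\le w$. We claim that equality holds for at least one of them.

Let $j$ be the largest of these values $w(z)$. Every route from $v_h$ contains $v_j$, and hence so does every route from a vertex of $P$ between layers $h$ and $j$. Each of the two walks contains such a vertex, namely $v_h$ or $v_{w(z)}$. So both walks contain $v_j$, which forces $j=w$.

Let $s=1$ if $y$ enters $v_w$ along $P$, and $s=-1$ otherwise. By Lemma 6.2, $x$ enters from the opposite side. Terms with $w(z)<w$ have mean zero and are independent of $\xi_w$. Therefore
$$\mathbb E\big[s\,\xi_w\big(\chi(y_h)-\chi(x_h)\big)\big]=\#\{z\in\{x_h,y_h\}\setminus P:\ w(z)=w\}\ge1.$$
Summing over $h$ gives $\mathbb E|D_i|\ge\ell_i-1$. Since $\mathbb ED_i=0$, it follows that $\mathbb E(1+D_i^+)\ge\ell_i/2$. This last bound also holds at non-branching vertices. Sum over the inner vertices, use (1), and fix signs that achieve at least the mean. □

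*Proof of the lower bound in Theorem 1.1.* On $G_P$ take the default process with $\beta=1/2$ and $\rho=(1+\chi)/4$. Then $\bar A(v_i,1)=1/4$ and $\bar A(v_i,2)=(1+D_i)/4$. Lemma 6.3 gives
$$\sum_{v_i\text{ inner}}\max_a\bar A(v_i,a)\ge\Lambda/8.$$
Freeze this process with $\theta=1/32$. Since $T\ge H$, the rewards stay in $[0,1]$ and $\varepsilon\le1/32$. Since $k\ge64(d(G)+1)$, the error in Lemma 4.4 is at most $\ell(v)/32$. By (1) and (5), the inner debt of $P$ is at least $\Lambda/16-H\lambda$.

One of $\omega_1,\omega_2$ avoids at least half of this debt; call it $\omega$. It has at most $N$ vertices off $P$. Each of these has a single successor, and hence debt at most $1$. So
$$K(P)-K(\omega)\ge\Lambda/32-H\lambda/2-N.$$
By (6), $\Lambda\lesssim X+H\lambda+N$. Now (4) and (7) give $H\lambda+\Lambda\lesssim X$. □

## 7. Three actions

The large action set served only to make the uniform policy follow the defaults. With a large step size, the first iteration can install the defaults instead. This construction uses one length scale, which costs the logarithm.

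*Proof of Theorem 1.3, in four steps.* Keep $P$ and $G_P$ as in Section 6.

*Step 1 (one scale).* Indices with $\ell_i\le\Lambda/(2H)$ contribute at most $\Lambda/2$ to $\sum_i(\ell_i-1)$. The other lengths meet at most $\log_2(8H^2/\Lambda)$ dyadic classes. Since $\Lambda\le H^2/2$, there is an integer $L\ge2$ such that $J=\{i:L\le\ell_i<2L\}$ satisfies
$$\Lambda/\log(H^2/\Lambda)\lesssim L|J|.\tag{8}$$

Group the indices of $J$ by the maximal interval $I_i$, $i\in J$, that contains them. Two intervals in one group must intersect, so a group is a chain $I_{i_1}\supset\dots\supset I_{i_m}$. Each group covers at least $L-1$ inner layers, so there are at most $2N/L$ groups.

For $a<m$, the detour of $v_{i_a}$ skips $v_{i_{a+1}}$. Indeed, some $j$ with $i_a\le j<i_{a+1}$ has a detour that does so. Then $I_{i_{a+1}}\subseteq I_j\subseteq I_{i_a}$, so $j\in J$ and $j=i_a$.

*Step 2 (two types).* Pass to the following subgraph of $G_P$. At $v_i$ with $i\in J$, keep both edges. At $v_j$ with $i_m<j<p_{i_m}$ for some group, keep only the default edge of Lemma 6.2. At the other vertices of $P$, keep only the edge of $P$. The groups now lie in series, and each $v_{i_1}$ is a cut vertex.

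In a group, call layers $i_m+1,\dots,i_m+L-1$ the *paying layers*. No vertex in them branches. The two walks leaving $v_{i_m}$ occupy different vertices of the last paying layer. Divide that layer into two *types* so as to separate these vertices, and give every earlier vertex in the group's layers the type that its walk reaches.

Choose new defaults at $v_{i_m},\dots,v_{i_2}$, in this order, so that the two successors of each $v_{i_a}$ have different types. This already holds at $v_{i_m}$. For $a<m$, the type of $v_{i_{a+1}}$ can be chosen freely, and the detour of $v_{i_a}$ skips that vertex.

Call one type *poor* and the other *rich*, so that at least half of $v_{i_2},\dots,v_{i_m}$ are poor. Give $v_{i_1}$ its rich successor as default. Let $B$ be the set of poor vertices $v_{i_a}$, $a\ge2$, over all groups. Then
$$L|J|\le2L|B|+2N,\qquad |B|\le N.\tag{9}$$

*Step 3 (the first iteration).* Let $\gamma=10^{-3}$. Put $r(v)=0.9+\gamma L/T$ on $B$, $r(v)=0.89$ at poor vertices of paying layers, and $r(v)=0.9$ elsewhere. Use the transitions of Definition 4.3, with reward $r(v)$ for actions $1$ and $2$, and reward $\rho(v)$ for the others.

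Let $e(v)=0.01$ if $v$ is the default successor of a branching vertex, and $e(v)=0$ otherwise. Choose $\rho$ so that, in layer $h$,
$$V_0(v)=0.8\,(H+1-h)+e(v).$$
This requires a mean immediate reward in $[0.79,0.81]$. Since $(k-2)/k\ge1/3$, we get $0.08\le r(v)-\rho(v)\le0.34$. So all rewards lie in $[0,1]$.

Each layer has at most one branching vertex. Hence, under $\pi_0$, action $1$ beats every action not identical to it by an amount in $[0.01,1]$. Under $\pi_1$ those other actions have total probability at most $ke^{-\eta/100}\le H^{-2}$. It follows that $V_1$, $Q^{\pi_1}$ and $U_1$ are each within $1$ of their counterparts for the policy that always plays action $1$.

*Step 4 (debts and evaluation).* The extra payments $\gamma L/T$ within one group total at most $\gamma L$, because $T\ge H$. At $v\in B$, action $2$ leads to the rich type, so
$$A_1(v,2)\ge0.01(L-1)-\gamma L-2\ge4\gamma L-2.$$
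Also $\eta^{-1}\log\pi_1(2\mid v)\ge-0.01-\lambda\ge-1$. Lemma 2.1(1) gives $K(v)\ge4\gamma L-3$.

Let $\omega$ be the walk from $s_0$, followed with action $1$. It meets no poor vertex and has value $0.9H$. A vertex of $\omega$ with one successor has debt at most $1$. A rich branching vertex has $\kappa_0\le1$ and $U_T-U_1\le\gamma L+1$, hence debt at most $\gamma L+2$. At most $|B|$ rich branching vertices are inner. So the inner debt of $\omega$ is at most $\gamma L|B|+2N$.

Let $\nu\le N$ be the expected number of vertices of $B$ visited by $\pi_T$. Then $V_T(s_0)\le0.9H+\gamma L\nu/T$. Applying (2) to $\omega$, and cancelling the debts of cut vertices, gives
$$-\gamma L\nu\le H\lambda+\gamma L|B|+2N-(4\gamma L-3)\nu .$$
Hence $3\gamma L\nu\le\gamma L|B|+H\lambda+5N$.

A policy that follows $P$ to $v_{i_m}$ in each group, and then takes the rich successor, can earn $0.9H+\gamma L|B|/T$. Therefore
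$$X\ge\gamma L(|B|-\nu)\ge\tfrac23\gamma L|B|-\tfrac13(H\lambda+5N).$$
By (4) and (7), $L|B|\lesssim X$. The theorem follows from (7), (8) and (9). □

## 8. What remains

**8.1. Few actions.** We do not know whether the logarithm in Theorem 1.3 is necessary on some graph, or whether the hypothesis on $\eta$ there can be removed. By Theorem 1.2, any obstruction must involve overlapping branches.

**8.2. Few iterations.** The bound $2\Phi$ holds on every graph. For $T<H$, our matching construction spreads each bonus over a region with a single entrance. Overlapping detours destroy such regions, and a different graph parameter may be needed in that range.

## 9. Verification

The proofs have not been machine-checked, and none relies on a computation. The exact formula of [2] gives one consistency check. In that process, as $\eta\to\infty$, each of the $H-1$ bandits has debt tending to $1/2$, the flat lane has no debt, and $\pi_T$ chooses each lane with probability $1/2$. For an optimal policy, the right side of (2) therefore tends to $(H-1)/4$. This equals the limit of $Tg_T$ computed in [2].

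## References

[1] A. Barua and S. Khodadadian, *Finite-Time Analysis of the Natural Policy Gradient in Finite-Horizon Markov Decision Processes*, arXiv:2607.22982, 2026. The upper bound is its Theorem 1, and the improvement bound is its Lemma 2.

[2] Korea Superintelligence Labs, *A Two-State Lower Bound for Constant-Step Natural Policy Gradient in Finite-Horizon Markov Decision Processes*, preprint, 2026. The source of the amplifier and its tuned reward. Composition is discussed in its Section 6.1.

[3] A. Barua and S. Khodadadian, *Nearly Minimax-Optimal Sample Complexity of Natural Policy Gradient with a Matching Information-Theoretic Lower Bound*, arXiv:2611.28628, 2026. Cited for its Theorem 1.

[4] E. Johnson, C. Pike-Burke and P. Rebeschini, *Optimal Convergence Rate for Exact Policy Mirror Descent in Discounted Markov Decision Processes*, NeurIPS 2023; arXiv:2302.11381. Cited for its Theorem 4.2.

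[5] E. Arda and A. Eryilmaz, *Sharp Convergence and Sample Complexity of Policy Mirror Descent for Average-Reward MDPs*, arXiv:2610.04117, 2026. Cited for its Proposition B.4.

[6] A. Agarwal, S. M. Kakade, J. D. Lee and G. Mahajan, *On the Theory of Policy Gradient Methods: Optimality, Approximation, and Distribution Shift*, Journal of Machine Learning Research **22** (2021); arXiv:1908.00261. Cited for the analysis of NPG through $\log Z_t$.

[7] J. Ferrante, K. J. Ottenstein and J. D. Warren, *The Program Dependence Graph and Its Use in Optimization*, ACM Transactions on Programming Languages and Systems **9** (1987). Background only.

[8] L. Georgiadis and R. E. Tarjan, *Dominator Tree Certification and Divergent Spanning Trees*, ACM Transactions on Algorithms **12** (2016). Background only.
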